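\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\ox{\bar x}\def\ov{\bar v}\def\ow{\bar w}\def\op{\bar p}\def\oy{\bar y}
\def\la{\langle}\def\ra{\rangle}\def\lm{\lambda}\def\ve{\varepsilon}
\def\gph{{\rm gph}\,}\def\dom{{\rm dom}\,}\def\spn{{\rm span}\,}
\def\one{{\bf 1}}

\begin{document}
\title{Multiplicity of Lipschitz-Like Solution Maps to Piecewise Linear Variational Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines what replaces the Dontchev--Rockafellar equivalence between the Lipschitz-like property and strong regularity when a piecewise linear variational system loses either convexity or nondegeneracy. For an arbitrary nonconvex piecewise linear potential, we prove that every Lipschitz-like solution map is an integer combination of strongly regular solution maps of convex polyhedral problems. The coefficients, and hence the number of solutions, depend on the potential alone. For degenerate convex composite potentials, we answer a question of Mordukhovich and Sarabi. The equivalence fails in general, and any number of solutions can occur. For almost all second derivatives, however, it holds unless the lineality space of the critical cone has dimension one or two, and in these two cases we count the solutions explicitly.
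\keywords{parametric variational systems \and piecewise linear functions \and Lipschitz-like property \and strong regularity \and nonunique multipliers}
\subclass{49J52 \and 49J53 \and 90C31}
\end{abstract}

\section{Introduction}

Dontchev and Rockafellar \cite{dr96} proved that a Lipschitz-like solution map of a canonically perturbed variational inequality over a convex polyhedron is locally single-valued. This is why Robinson's {\em strong regularity} \cite{rob80} can be verified there by coderivatives. Mordukhovich and Sarabi \cite{ms} studied the {\em parametric variational systems}
\begin{eqnarray}
S(w)&:=&\{x\in\R^n:\;0\in f(x,w)+\partial\theta(x)\},\label{p1}\\
S(v)&:=&\{x\in\R^n:\;v\in f(x)+\partial(\theta\circ\Phi)(x)\}\label{p2}
\end{eqnarray}
with {\em convex piecewise linear} (CPWL) $\theta$. They characterized the Lipschitz-like property of both maps, the second under a {\em nondegeneracy condition} (ND) of linear independence type. They then asked whether this property forces single-valuedness in (\ref{p2}).

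If $\theta$ is convex and ND holds, the answer is yes, since a change of variables leads back to \cite{dr96}. Ma and Sun \cite{masun} have extended the equivalence to all ${\cal C}^2$-cone reducible convex sets. Gfrerer and Outrata \cite{go26} obtain it for KKT mappings under additional second-order assumptions. Ouyang and Milzarek \cite{om} give a second subderivative criterion for subdifferentials of definable prox-regular functions. The equivalence is known to fail for the gradient of a piecewise quadratic function \cite{kk} and for a convex semialgebraic set \cite{masun}. Here we remove convexity and ND in turn, and compute the {\em multiplicity} $\mu$, the number of nearby solutions of a Lipschitz-like system.

Our first main result, Theorem~\ref{A}, treats (\ref{p1}) with an {\em arbitrary} piecewise linear $\theta$. This class contains the indicator functions of finite unions of polyhedra and all differences of finite CPWL functions. Its subdifferential graphs need not be manifolds. We characterize the Lipschitz-like property and show that it makes $S$ an integer combination of single-valued Lipschitzian solution maps of convex problems. Negative coefficients do occur. Consequently $\mu$ {\em does not depend on} $f$. It is an angle sum attached to $\theta$, and it equals one exactly when $\partial\theta$ is locally the subdifferential of a CPWL function.

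Our second main result, Theorem~\ref{B}, treats (\ref{p2}) with convex $\theta$ and without ND. The question of \cite{ms} then has a negative answer, already for two convex quadratic constraints with a Slater point. Yet, under a second-order condition that holds for almost all $\nabla^2\Phi(\ox)$, the answer is positive for every $f$ unless the lineality space of the critical cone has {\em dimension one or two}. In those cases $\mu$ can be read off a single plane. For optimization problems we also compute $\mu$ without the second-order condition.

Section~2 collects the known facts that we use. Section~3 deals with nonconvex potentials and Section~4 with degenerate compositions. Section~5 lists what remains open.

\section{Basic Definitions and Preliminaries}

We follow the notation of \cite{rw}. Thus $\partial$ and $N_C$ are the limiting subdifferential and normal cone, $\widehat\partial$ is the regular subdifferential, $T_C$ is the tangent cone, $C^\circ$ is the polar cone, and $\delta_C$ is the indicator function. We write $\one_C$ for the characteristic function, with values $0$ and $1$. The lineality space of a convex cone $K$ is $L_K:=K\cap(-K)$. A {\em generic} point of a subspace is one outside finitely many proper subspaces.

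A mapping $S$ is {\em Lipschitz-like} around $(\ow,\ox)\in\gph S$ if there are $\kappa>0$ and a neighborhood $O$ of $\ox$ such that
$$
S(w)\cap O\subset S(w')+\kappa\|w-w'\|\mathbb B\quad\mbox{for all }w,w'\mbox{ near }\ow.
$$

\begin{definition}{\bf (multiplicity).} The {\sc multiplicity} of $S$ at $(\ow,\ox)$ is
$$
\mu:=\lim_{\ve\downarrow0}\;\sup_{\|w-\ow\|<\ve}\#\big(S(w)\cap\mathbb B_\ve(\ox)\big).
$$
\end{definition}

We call $S$ {\em strongly regular} if it has a single-valued Lipschitzian localization. This means that $S$ is Lipschitz-like and $\mu=1$.

For a matrix $A$ and a subspace $L$, let $A_L\colon L\to L$ be $A$ followed by the orthogonal projection onto $L$, with $\det A_{\{0\}}:=1$. We call $A$ {\em coherent} on a polyhedral convex cone $K$ if $\det A_{\spn F}$ has the same nonzero sign for all faces $F$ of $K$. Put $\pi_A(x,u):=Ax+u$.

\medskip\noindent{\bf Fact 1} \cite{rob92,dr96}. {\em For a polyhedral convex cone $K$, the following are equivalent: $(A+N_K)^{-1}$ is Lipschitz-like around the origin; it is single-valued and Lipschitzian on $\R^n$; $A$ is coherent on $K$.}

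\medskip\noindent{\bf Fact 2} \cite{rob80}, \cite[Section~3F]{dr}. {\em Let $G$ have closed graph, let $f$ be ${\cal C}^1$, and let $\nabla_wf(\ox,\ow)$ be surjective. The solution map of $0\in f(x,w)+G(x)$ is Lipschitz-like around $(\ow,\ox)$ if and only if that of
$$
v\in f(\ox,\ow)+\nabla_xf(\ox,\ow)(x-\ox)+G(x)
$$
is Lipschitz-like around $(0,\ox)$. If the latter is strongly regular, so is the former.}

\medskip\noindent{\bf Fact 3.} {\em Let $\Gamma=\gph G$ be a finite union of polyhedral cones. Then $(A+G)^{-1}$ is Lipschitz-like around the point corresponding to $\op\in\Gamma$ if and only if $\pi_A(T_\Gamma(p))=\R^n$ for all $p\in\Gamma$ near $\op$.}

\smallskip
This is the graphical derivative criterion \cite[Section~4B]{dr}. The uniform bound required there follows from Hoffman's lemma, since $\Gamma$ has only finitely many tangent cones. All of them occur near the origin, and their own tangent cones are again tangent cones of $\Gamma$.

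\medskip\noindent{\bf Fact 4} \cite{fus,vai}, \cite[Section~I.4]{rick}. {\em Let $\Psi\colon\R^n\to\R^n$ be Lipschitzian and directionally differentiable near $\oy$, with $\Psi^{-1}$ Lipschitz-like around $(\Psi(\oy),\oy)$. Then near $\oy$ the map $\Psi$ is open, its fibers are discrete, and its local degrees are nonzero and of one sign. The multiplicity of $\Psi^{-1}$ is the absolute value of the local degree at $\oy$.}

\section{Lipschitzian Stability without Convexity}

In this section $\theta$ is {\em piecewise linear}: its domain is a finite union of convex polyhedra, on each of which $\theta$ is affine. We consider (\ref{p1}) at $(\ow,\ox)\in\gph S$, with $f$ of class ${\cal C}^1$ and $\nabla_wf(\ox,\ow)$ surjective. Put $\ov:=-f(\ox,\ow)$ and $A:=\nabla_xf(\ox,\ow)$.

This setting covers (\ref{p2}) under ND. Indeed, ND allows us to write $\theta\circ\Phi$, up to a smooth summand, as a piecewise linear function of a ${\cal C}^2$ submersion. Completing the submersion to a coordinate system turns (\ref{p2}) into (\ref{p1}).

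Let $\vartheta$ be the positively homogeneous function that agrees for small $x$ with $\theta(\ox+x)-\theta(\ox)-\la\ov,x\ra$. Let $W\subset\dom\vartheta$ be the set of its local minimizers. By homogeneity $\vartheta=0$ on $W$, so $W$ is relatively open in $\{\vartheta=0\}$. Hence $W$ agrees with $x+T_W(x)$ near each $x\in W$. The cones $T_W(x)$ are the critical cones of $\theta$ for $\ov$ at those nearby points where $\ov$ is a regular subgradient.

Cut $\R^n$ by finitely many hyperplanes through the origin into relatively open {\em cells}, on each of which $\vartheta$ is linear or infinite. On a cell $F\subset\dom\vartheta$ the directional derivative $d\vartheta(x)$ is independent of $x$, and so is $\widehat\partial\vartheta(x)$. The latter polyhedron contains $0$ exactly when $F\subset W$. In that case put $C_F:=T_W(x)$ for $x\in F$. This is the zero set of $d\vartheta(x)\ge0$, so $\widehat\partial\vartheta(x)$ agrees with $C_F^\circ$ near $0$. It follows that $\gph\partial\theta-(\ox,\ov)$ agrees near the origin with
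\begin{equation}\label{Gam}
\Gamma:=\bigcup_{F\subset W}\overline F\times C_F^\circ,\quad\mbox{and}\quad T_\Gamma(x,0)=\gph N_{T_W(x)}\;\mbox{ for }x\in W.
\end{equation}
Since $C_F+\spn F=C_F$, we have $C_F^\circ\subset F^\perp$. Call $F$ {\em full} if $\dim F+\dim C_F^\circ=n$. By \cite{dil}, the subdifferential graph of a lower semicontinuous semialgebraic function has local dimension $n$ at each of its points. Thus the full cells suffice in (\ref{Gam}).

We say that $\Gamma$ is {\em boundaryless} if none of its tangent cones is an $n$-dimensional half-space. Let ${\cal K}$ be the finite family of those cones $T_W(x)$, $x\in W$, that are {\em convex}. It contains all tangent cones of its members. Finally, let $\angle C$ be the standard Gaussian measure of a cone $C$ within its span.

\begin{theorem}{\bf (Lipschitzian stability and multiplicity for nonconvex potentials).}\label{A} The following assertions hold.

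{\bf (i)} The map $S$ in {\rm(\ref{p1})} is Lipschitz-like around $(\ow,\ox)$ if and only if $\Gamma$ is boundaryless and $A$ is coherent on every $K\in{\cal K}$.

{\bf (ii)} Suppose that this is the case. Then each convex system
\begin{equation}\label{sK}
0\in f(x,w)+\ov+N_K(x-\ox),\qquad K\in{\cal K},
\end{equation}
has a locally unique Lipschitzian solution $s_K(w)$. There are integers $a_K$, depending only on $(\theta,\ox,\ov)$, such that for all $(x,w)$ near $(\ox,\ow)$ the number
$$
m(x,w):=\sum\{a_K:\;K\in{\cal K},\;s_K(w)=x\}
$$
is positive if $x\in S(w)$ and zero otherwise. For almost all $w$ near $\ow$ there are exactly $\mu$ solutions near $\ox$, and
\begin{equation}\label{mu}
\mu=\sum_{K\in{\cal K}}a_K=\sum_{F\ {\rm full}}\angle F\cdot\angle C_F^\circ.
\end{equation}

{\bf (iii)} A Lipschitz-like map $S$ is strongly regular if and only if $\gph\partial\theta$ agrees near $(\ox,\ov)$ with the subdifferential graph of a CPWL function.
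\end{theorem}

\noindent{\it Proof} In Steps 1--3 we assume that $\Gamma$ is boundaryless.

\medskip\noindent{\bf Step 1:} {\em If $F$ is full, then $C_F$ is convex and its lineality space is $\spn F$.}

\smallskip
Write $C:=C_F$ and $L:=\spn F$. Since $C^\circ$ spans $L^\perp$, the convex hull $C^{\circ\circ}$ has lineality space $L$. We claim that $T_C(x)^\circ\subset C^\circ$ for all $x\in C$.

Suppose not, and choose a violating $x$ for which $U:=\spn T_C(x)^\circ$ has the largest dimension. Note that $x\notin L$. Take a generic $u\in T_C(x)^\circ\setminus C^\circ$. Each of the finitely many cones $T_C(x')^\circ$ that contains $u$ also contains a neighborhood of $u$ in $U$, and by maximality it spans $U$. Therefore
$$
T_{\gph N_C}(0,u)=Y\times U,
$$
where $Y\subset C\cap U^\perp$ is a finite union of polyhedral cones and $x\in Y$. By (\ref{Gam}), $Y\times U$ is a tangent cone of $\Gamma$. It thus has dimension $n$, so $Y$ has interior points in $U^\perp$. If $Y\ne U^\perp$, some tangent cone of $Y$ would be a half-space of $U^\perp$, which is excluded. Hence $U^\perp\subset C$. This gives $x\in U^\perp\subset L$, a contradiction.

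Now let $z\notin C$, and let $x$ be a nearest point of $C$. Then $u:=z-x$ belongs to $T_C(x)^\circ\subset C^\circ$, while $\la u,z\ra=\|u\|^2>0$. Thus $z\notin C^{\circ\circ}$, and so $C=C^{\circ\circ}$.

\medskip
For $Y\in\{W\}\cup{\cal K}$ and $K\in{\cal K}$, let $c^Y_K$ be the characteristic function of $\{x\in Y:\,T_Y(x)=K\}$. This set lies in $L_K$, because $\pm x\in T_Y(x)$.

\medskip\noindent{\bf Step 2:} {\em Let $L'$ be a linear hyperplane of $L_K$ with unit normal $e\in L_K$. For generic $x\in L'$ and small $\ve>0$,}
\begin{equation}\label{jump}
c^Y_K(x+\ve e)-c^Y_K(x-\ve e)=\sum_{M\in{\cal K},\;L_M=L'}c^Y_M(x)\big(c^M_K(e)-c^M_K(-e)\big).
\end{equation}

It suffices to treat $Y=W$. For $Y\in{\cal K}$ the same argument applies to $\vartheta=\delta_Y$, whose subdifferential graph is boundaryless by (\ref{Gam}).

If $c^W_M(x)=1$ for some $M$ with $L_M=L'$, then $W$ agrees with $x+M$ near $x$, and (\ref{jump}) is immediate. Otherwise the right-hand side vanishes. By symmetry we then only need to show that $c_K^W(x+\ve e)=1$ implies $c_K^W(x-\ve e)=1$.

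Let $F_\pm$ be the cells containing $x\pm\ve e$. Take a generic $u\in K^\circ$, so that $(x,u)\in\Gamma$. By genericity, every product $\overline F\times C_F^\circ$ that contains $(x,u)$ contains a neighborhood of this point in $L'\times L_K^\perp$. Hence $L'\subset\spn F\subset L_K$. If $\spn F=L'$, then $x\in F$. Such a cell is not full, since otherwise Step~1 would put us in the case already treated.

So the full cells that contribute at $(x,u)$ span $L_K$, and they are among $F_+$ and $F_-$. Since $T_\Gamma(x,u)$ is not a half-space, $F_-$ must contribute. Thus $F_-$ is full, it spans $L_K$, and $u\in C_{F_-}^\circ$. Varying $u$ gives $K^\circ\subset C_{F_-}^\circ$. By Step~1, $C_{F_-}$ belongs to ${\cal K}$ and has lineality space $L_K$. Exchanging the two sides now gives the opposite inclusion, and therefore $C_{F_-}=K$.

\medskip\noindent{\bf Step 3:} {\em There are integers $a_K$ such that}
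\begin{equation}\label{dec}
\one_\Gamma=\sum_{K\in{\cal K}}a_K\one_{\gph N_K}
\end{equation}
{\em outside a finite union $\Delta$ of subspaces of dimension less than $n$.}

\smallskip
By (\ref{Gam}) and Step~1, outside such a union we have
$$
\one_\Gamma(x,u)=\sum_Kc^W_K(x)\one_{K^\circ}(u),\qquad\one_{\gph N_M}(x,u)=\sum_Kc^M_K(x)\one_{K^\circ}(u)
$$
for all $M\in{\cal K}$. It is therefore enough to achieve $c^W_K=\sum_Ma_Mc^M_K$ at generic points of $L_K$, for each $K$.

We proceed by induction on $j=0,\ldots,n$. Suppose that the $a_M$ with $\dim L_M<j$ have been chosen so that
$$
c_K:=c^W_K-\sum_{\dim L_M<j}a_Mc^M_K
$$
vanishes generically on $L_K$ whenever $\dim L_K<j$. The family $(c_K)$ satisfies the linear relation (\ref{jump}). Hence, if $\dim L_K=j$, the function $c_K$ has no jump across any hyperplane of $L_K$. It is thus generically equal to an integer, which we take as $a_K$.

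We have $c^K_K=1$ on $L_K$. Every tangent cone of $K$ other than $K$ has a larger lineality space, so $c^K_M=0$ for all $M\ne K$ with $\dim L_M\le j$. This completes the induction.

\medskip\noindent{\bf Step 4:} {\em Assertion {\rm(i)} holds.}

\smallskip
By Facts 2 and 3, $S$ is Lipschitz-like exactly when $\pi_A$ maps every tangent cone of $\Gamma$ onto $\R^n$. This excludes $n$-dimensional half-spaces. By (\ref{Gam}) and Facts 1 and 3, it also makes $A$ coherent on each $K\in{\cal K}$.

Conversely, assume (\ref{dec}) and coherence, and fix $p\in\Gamma$. By Fact~1, $\pi_A$ maps $T_{\gph N_K}(p)$ bijectively onto $\R^n$ whenever $p\in\gph N_K$. Localizing (\ref{dec}) at $p$ shows that all generic points of $\R^n$ have the same number of preimages in $T_\Gamma(p)$, namely $\sum\{a_K:\,p\in\gph N_K\}$. This number is positive, because $T_\Gamma(p)$ meets some $T_{\gph N_K}(p)$ in a set of dimension $n$. The closed set $\pi_A(T_\Gamma(p))$ is therefore $\R^n$.

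\medskip\noindent{\bf Step 5:} {\em Assertions {\rm(ii)} and {\rm(iii)} hold.}

\smallskip
The maps $s_K$ exist by Facts 1 and 2. The mapping $(x,w)\mapsto(x-\ox,-f(x,w)-\ov)$ is a submersion near $(\ox,\ow)$. The preimage of $\Delta$ is thus a finite union of manifolds of dimension less than that of the parameter space, and it projects onto a null set of parameters. For every other $w$, identity (\ref{dec}) says that $m(\cdot,w)=\one_{S(w)}$ near $\ox$.

Given any $(x,w)$ near $(\ox,\ow)$, take such parameters $w_i\to w$. By continuity of the $s_K$, for large $i$ the number of points of $S(w_i)$ in a small ball around $x$ is $m(x,w)$. If $x\in S(w)$, this number is positive by the Lipschitz-like property. If $x\notin S(w)$, it is zero because $\gph S$ is closed. It follows that $\mu=\sum a_K$.

The identity matrix is coherent on every cone. By (\ref{dec}), a generic point of $\R^n$ therefore lies in exactly $\sum a_K$ of the orthogonal sums $F+C_F^\circ$ with $F$ full. Taking Gaussian measures completes the proof of (\ref{mu}).

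Suppose now that $\mu=1$. Applying what we have proved with $A=I$, we see that $\pi_I$ maps $\Gamma$ bijectively onto $\R^n$, with a Lipschitzian inverse $z\mapsto(s(z),z-s(z))$. By (\ref{Gam}), $s$ is piecewise an orthogonal projection. Hence $2s-I$ is nonexpansive, and $\Gamma$ is maximal monotone by Minty's theorem.

If $(x,u),(x',u')\in\Gamma$, then $(x,0),(0,u')\in\Gamma$, so monotonicity gives $\la x,u'\ra\le0$. Also $\la x',u'\ra=0$. Thus $\Gamma\subset\gph N_K$, where $K$ is the closed convex hull of $W$, and maximality gives equality. So $\partial\theta$ agrees locally with the subdifferential of $\la\ov,\cdot\ra+\delta_K(\cdot-\ox)$.

Conversely, if $\partial\theta$ is locally a convex subdifferential, then $\Gamma$ is monotone. Hence $\pi_I$ is injective on $\Gamma$, and $\mu=1$. \hfill$\Box$

\medskip
For convex $\theta$, formula (\ref{mu}) is McMullen's angle-sum relation \cite{mcm}. Inclusion--exclusion formulas are classical for normal cycles \cite{fu}, but the graph of the limiting normal cone is in general a different object. The point of (\ref{dec}) is that Lipschitzian stability forces such a formula for this graph, using only cones that inherit the stability.

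Step~1 gives a simple case in which the theorem of \cite{dr96} survives unchanged. If $\widehat\partial\theta(\ox)$ contains $\ov$ and has nonempty interior, then the cell $\{0\}$ is full, and every Lipschitz-like $S$ is strongly regular. For the constraint $\|x\|_0\le s$ at $\ox=\ov=0$, the family ${\cal K}$ consists of the coordinate subspaces of dimension $s$, and $\mu=\binom ns$. The next example shows that $S$ need not be a union of Lipschitzian branches.

\begin{example}{\bf (median constraint).} Let $d_1,\ldots,d_{2s+1}\in\R^2$ be the vertices of a regular polygon centered at the origin, and put $K_i:=\{x:\,\la d_i,x\ra\ge0\}$. Let $C$ consist of the points lying in at least $s+1$ of these half-planes. Take $\theta=\delta_C$, $f(x,w)=x-w$, and $\ox=\ow=0$. Then
$$
\Gamma=(C\times\{0\})\cup\bigcup_i\big(d_i^\perp\times\R_-d_i\big).
$$
A generic point lies in $s$ or $s+1$ of the $K_i$. Hence (\ref{dec}) holds with $a_{K_i}=1$ and $a_{\R^2}=-s$. By Step~4 the map $S$ is Lipschitz-like, and $\mu=s+1$.

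For $s=1$ there are two solutions for every $w\ne0$. Over the unit circle, three arcs of length $\pi/3$ and three of length $\pi$ join into one loop that covers the circle twice. Thus $S$ has no continuous selection near the origin.
\end{example}

\section{Lipschitzian Stability without Nondegeneracy}

We now consider (\ref{p2}) at $(\ov,\ox)\in\gph S$, where $\theta$ is CPWL, $f$ is ${\cal C}^1$, and $\Phi$ is ${\cal C}^2$. In place of ND we impose only the first-order qualification condition
$$
N_{\dom\theta}(\Phi(\ox))\cap\ker\nabla\Phi(\ox)^*=\{0\}.
$$
Put $g:=\theta\circ\Phi$ and $\op:=\ov-f(\ox)$. The multiplier polytope and the critical cone are
$$
\Lambda:=\{\lm\in\partial\theta(\Phi(\ox)):\;\nabla\Phi(\ox)^*\lm=\op\},\qquad K:=N_{\partial g(\ox)}(\op).
$$
Set $Q_\lm:=\nabla^2\la\lm,\Phi\ra(\ox)$ and $H_\lm:=\nabla f(\ox)+Q_\lm$, and define
$$
\psi(u):=\delta_K(u)+\frac12\max_{\lm\in\Lambda}\la H_\lm u,u\ra.
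$$
Let $\Lambda(u)$ be the face of $\Lambda$ on which the maximum is attained. The {\em linearization} of (\ref{p2}) is
\begin{equation}\label{lin}
v\in H_\lm u+N_K(u)\quad\mbox{for some }\lm\in\Lambda(u).
\end{equation}
Equivalently, $v\in A_0u+\partial\psi(u)$, where $A_0$ is the skew-symmetric part of $\nabla f(\ox)$.

System (\ref{lin}) is again of the form (\ref{p2}) and satisfies the qualification condition, so it can be linearized at any solution pair $(v,u)$. The new multipliers are the $\lm$ that satisfy (\ref{lin}) there, and the matrices $H_\lm$ are unchanged. At $(v,0)$ with $v\in K^\circ$, the new multiplier set is $\Lambda$ and the new critical cone is $K\cap v^\perp$.

Fix a small $r>0$ for which $\psi+\|\cdot\|^2/2r$ is strongly convex, and put
\begin{equation}\label{Psi}
P_0:=(I+r\partial\psi)^{-1},\qquad\Psi_0:=A_0P_0+(I-P_0)/r.
\end{equation}
These maps are Lipschitzian, positively homogeneous, and semialgebraic. The map $P_0$ takes $\Psi_0^{-1}(v)$ bijectively onto the solution set of (\ref{lin}). The next lemma adapts the degree argument of Ma and Sun \cite{masun}.

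\begin{lemma}{\bf (linearization preserves multiplicity).}\label{L} Let $S$ be Lipschitz-like around $(\ov,\ox)$. Then the solution map of {\rm(\ref{lin})} is Lipschitz-like around every point of its graph, and it has the same multiplicity $\mu$ at the origin. The map $\Psi_0$ is open, proper, and finite-to-one, and $\mu=|\deg\Psi_0|$. If $\Lambda$ is a singleton or $\dim K\le1$, then $\mu=1$.
\end{lemma}

\noindent{\it Proof} Add a quadratic function to $g$ and subtract its gradient from $f$, so that $\nabla f(\ox)=A_0$. The function $g$ is fully amenable. By \cite[13.14, 13.32, 13.40, 13.41]{rw}, it is prox-regular and subdifferentially continuous, $\partial g$ is proto-differentiable at all nearby points, and its proto-derivative at $(\ox,\op)$ is $\partial\psi$.

By \cite[13.37]{rw}, for small $r$ the map $(I+r\partial g)^{-1}$ has a single-valued Lipschitzian localization $P$ near $\oy:=\ox+r\op$. It is directionally differentiable, with $P'(\oy;\cdot)=P_0$. Put
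$$
\Psi(y):=f(P(y))+(y-P(y))/r.
$$
The relations $x=P(y)$ and $y=x+r(v-f(x))$ locally identify $S(v)$ with $\Psi^{-1}(v)$. Thus $\Psi^{-1}$ is Lipschitz-like. By Fact~4, $\mu$ is the absolute value of the local degree of $\Psi$ at $\oy$.

We have $\Psi(\oy+y)=\ov+\Psi_0(y)+o(\|y\|)$. Rescaling the covering property $\Psi(\mathbb B_t(y))\supset\mathbb B_{t/\kappa}(\Psi(y))$ and passing to the limit gives the same property for $\Psi_0$, for all $y$ and $t$. So $\Psi_0^{-1}$ and the solution map of (\ref{lin}) are Lipschitz-like everywhere. By Fact~4, $\Psi_0$ has discrete fibers. By homogeneity it vanishes only at the origin and is proper. The expansion above now shows that its degree equals the local degree of $\Psi$.

In the two special cases, (\ref{lin}) reduces to $v\in H_\lm u+N_K(u)$ with a fixed $\lm$, and Fact~1 applies. \hfill$\Box$

\medskip
We first compute $\mu$ when $\nabla f(\ox)$ is symmetric, as it is for stationary points of composite optimization problems. Below $\chi$ denotes the Euler characteristic.

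\begin{theorem}{\bf (multiplicity in composite optimization).}\label{C} Let $S$ be Lipschitz-like around $(\ov,\ox)$, and let $A_0=0$. Then
$$
\mu=|1-\chi(\Omega)|,\quad\mbox{where}\quad\Omega:=\{u:\;\|u\|=1,\;\psi(u)<0\}.
$$
Suppose in addition that $K$ is a subspace. Let $\Lambda_j$ be the set of $\lm\in\Lambda$ for which $(H_\lm)_K$ has at most $j$ negative eigenvalues. Then
$$
\mu=\Big|\sum_{j\ge0}(-1)^j\big(\chi(\Lambda_j)-\chi(\Lambda_{j-1})\big)\Big|.
$$
\end{theorem}

\noindent{\it Proof} We have $\Psi_0=\nabla e$, where $e$ is the Moreau envelope of $\psi$ with parameter $r$. We show that
\begin{equation}\label{euler}
\deg\nabla e=1-\chi(\Omega)\quad\mbox{whenever }\nabla e\mbox{ vanishes only at the origin.}
\end{equation}
The function $e$ is homogeneous of degree two. On the unit sphere, $0$ is thus a regular value of $e$, and $\nabla e$ points inward exactly where $e<0$. Morse's index formula \cite{morse}, applied after a smooth ${\cal C}^1$ approximation on the sphere, gives $\deg\nabla e=1-\chi(\{e<0\})$.

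Next, $\{\psi<0\}\subset\{e<0\}$, and $P_0$ maps the second set into the first. On the segment from $y$ to $P_0(y)$ we have $e\le e(y)$, by the definition of $e$. We also have $\psi\le\psi(y)$ there, by convexity of $\psi+\|\cdot-y\|^2/2r$. The two cones are therefore homotopy equivalent, which proves (\ref{euler}).

Now let $K$ be a subspace of dimension $d\ge1$, the case $d=0$ being trivial. We compute the compactly supported Euler characteristic $\chi_c$ of the semialgebraic set
$$
\{(u,\lm)\in K\times\Lambda:\;\|u\|=1,\;\la H_\lm u,u\ra<0\}
$$
through its two projections. The fiber over $u$ is $\Lambda$ with a compact convex set removed. Its $\chi_c$ is $1$ if $u\in\Omega$ and $0$ otherwise. The fiber over $\lm\in\Lambda_j\setminus\Lambda_{j-1}$ is open in the unit sphere of $K$ and homotopy equivalent to $\mathbb S^{j-1}$.

On open semialgebraic subsets of that sphere, $\chi_c=(-1)^{d-1}\chi$. As the $\Lambda_j$ are compact, we obtain
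$$
\chi(\Omega)=\sum_j\big(1-(-1)^j\big)\big(\chi(\Lambda_j)-\chi(\Lambda_{j-1})\big).
$$
Since $\chi(\Lambda)=1$, the claim follows. \hfill$\Box$

\medskip
The filtration by $\Lambda_j$ comes from Agrachev's work on quadratic maps \cite{agr}. For nonsymmetric $\nabla f(\ox)$ we use the following condition.

\begin{definition}{\bf (second-order nondegeneracy).} Let $E$ be the semialgebraic set of those $v$ for which {\rm(\ref{lin})} has a solution $u\ne0$ with more than one multiplier $\lm$. We say that {\sc SND} holds if $E$ is empty or $\dim E\le n-3$.
\end{definition}

Unlike ND, this condition is compatible with any first-order data, and thus with multiplier sets of any dimension.

\begin{proposition}{\bf (validity of SND).}\label{P} SND holds, whatever the matrix $\nabla f(\ox)$, in each of the following cases:

{\bf (i)} for almost every $\nabla^2\Phi(\ox)$, when $\theta$, $\Phi(\ox)$, $\nabla\Phi(\ox)$, and $\op$ are fixed;

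{\bf (ii)} if ${\rm rank}\,(Q_\eta)_{L_K}>2\dim\Lambda$ for every $\eta\ne0$ parallel to $\Lambda$.
\end{proposition}

\noindent{\it Proof} Let $v\in E$. Take a corresponding $u\ne0$, lying in the relative interior of a face $F$ of $K$, and let $\eta\ne0$ be the difference of two multipliers. Then $\eta$ is parallel to $G:=\Lambda(u)$, and $Q_\eta u\in F^\perp$.

For (i), consider the map on $\spn F\setminus\{0\}$ that sends $u$ to the projection of $\nabla^2\Phi(\ox)(u,u)$ onto the subspace parallel to $G$. We have just shown that $0$ is a critical value of this map. The map is a submersion jointly in $(u,\nabla^2\Phi(\ox))$, and there are finitely many pairs $(F,G)$. By parametric transversality, $E=\emptyset$ for almost every $\nabla^2\Phi(\ox)$.

For (ii), put $k:=\dim\Lambda$, which we may assume positive. The direction of $\eta$ depends on $k-1$ parameters. For each $\eta$, the vectors $u\in\spn F$ with $Q_\eta u\in F^\perp$ form a space of dimension at most $\dim F-2k-1$, since $L_K\subset\spn F$. For each such $u$, the set $\{H_\lm u:\,\lm\in\Lambda\}+F^\perp$ has dimension at most $k-1+n-\dim F$. These three numbers add up to $n-3$. \hfill$\Box$

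\medskip
The regular value condition in (i) is a form of 2-regularity. Conditions of this type were used by Gfrerer and Outrata \cite{go16} to compute coderivatives for degenerate inequality systems.

\begin{theorem}{\bf (Lipschitz-like property versus strong regularity without ND).}\label{B} Let the map $S$ in {\rm(\ref{p2})} be Lipschitz-like around $(\ov,\ox)$, and let SND hold. Put $\ell:=\dim L_K$.

{\bf (i)} If $\ell\notin\{1,2\}$, then $S$ is strongly regular. The same is true if $\dim K\le1$, or if $\ell=2$ and $K$ is not a subspace.

{\bf (ii)} In the remaining cases, take any two-dimensional face $F$ of $K$, and any $\lm$ that belongs to $\Lambda(u)$ for all $u$ in an open sector of $F$. Then $D:=\det(H_\lm)_{\spn F}\ne0$, and
$$
\mu=1\;\mbox{ if }D>0,\qquad\mu=\nu-1\;\mbox{ if }D<0,
$$
where $\nu$ is the number of connected components of $\{u\in F:\,\psi(u)<0\}$.
\end{theorem}

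\noindent{\it Proof} For a two-dimensional face $F$ of $K$, put $F^*:=K^\circ\cap F^\perp$. This is a face of $K^\circ$ of dimension $n-2$. Let $v$ lie in its relative interior. By Lemma~\ref{L}, the multiplicity of (\ref{lin}) at $(v,0)$ equals the multiplicity $\mu_F$ at the origin of the Lipschitz-like system obtained from (\ref{lin}) by replacing $K$ with $F$.

\medskip\noindent{\bf Step 1:} {\em The formula in {\rm(ii)} holds for $\mu_F$. If $F$ is pointed, then $\mu_F=1$.}

\smallskip
The system over $F$ involves only the component of $v$ in $\spn F$. We may thus assume that $n=2$ and $K=F$. After a reflection, $A_0=\omega J$, where $J$ is the rotation by $\pi/2$ and $\omega\ge0$.

By Lemma~\ref{L} and Fact~4, wherever $\Psi_0$ is differentiable its Jacobian determinant is bounded away from zero and has the sign of $\deg\Psi_0$. Over the given sector, $\nabla\Psi_0=H_\lm\nabla P_0$ with $\nabla P_0$ positive definite. Hence $D\ne0$, and $D$ has the sign of $\deg\Psi_0$. If $F$ is pointed, then $\Psi_0=I/r$ on the interior of $F^\circ$, so this sign is positive.

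{\em Suppose that $\deg\Psi_0>0$.} Since $P_0=I-r\nabla e$, we have
$$
(I-r\omega J)^{-1}\Psi_0(y)=\nabla e(y)-r\omega\tilde\omega y+\tilde\omega Jy,\qquad\tilde\omega:=\frac{\omega}{1+r^2\omega^2}\ge0.
$$
This map has the same degree as $\Psi_0$. Write $e(y)-\frac12r\omega\tilde\omega\|y\|^2=\frac12\|y\|^2h(\tau)$, where $\tau$ is the polar angle and $h$ is ${\cal C}^1$. On the unit circle, in the rotating frame $(y,Jy)$, the map has coordinates $(h,\tilde\omega+h'/2)$. Its degree is one plus the winding number of this curve.

The curve meets the negative vertical half-axis only where $h=0$ and $h'<0$. Every such crossing is clockwise. Thus $\deg\Psi_0\le1$, and so $\mu_F=1$.

{\em Suppose that $\deg\Psi_0<0$.} For $t\in[0,1]$ put $\Psi^t:=t\omega JP_0+(I-P_0)/r$. Almost everywhere $\nabla P_0$ is symmetric and positive semidefinite, so
$$
\det\nabla\Psi^t=r^{-2}\det(I-\nabla P_0)+t^2\omega^2\det\nabla P_0\le\det\nabla\Psi_0\le-c
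$$
for some $c>0$. The matrices $\nabla\Psi^t$ are uniformly bounded, and homogeneity gives $\Psi^t(y)=\nabla\Psi^t(y)y$. Hence $\|\Psi^t(y)\|\ge c'\|y\|$ with $c'>0$, first almost everywhere and then everywhere. By homotopy invariance and (\ref{euler}), $\deg\Psi_0=1-\chi(\Omega)$. As this number is negative, $\Omega$ is not the whole circle. It consists of $\nu$ arcs, and $\mu_F=\nu-1$.

\medskip\noindent{\bf Step 2:} {\em Let $V$ be the union of the faces $F^*$ if $\ell\in\{1,2\}$, and let $V:=\emptyset$ otherwise. Then $\Psi_0$ determines a subgroup of index $\mu$ in the fundamental group of $\R^n\setminus V$.}

\smallskip
Let $V'$ be the union of the closure of $E$ and of all faces of $K^\circ$ of dimension at most $n-3$. By SND, this closed semialgebraic set has codimension at least three.

We claim that (\ref{lin}) has multiplicity one at each solution pair $(v,u)$ with $v\notin V\cup V'$. If $u\ne0$, the multiplier is unique, and Lemma~\ref{L} applies. If $u=0$, the critical cone is the face $K\cap v^\perp$, which has dimension at most two because $v\notin V'$. Dimensions zero and one are covered by Lemma~\ref{L}. Dimension two forces $\ell=0$, because $v\notin V$, and is then covered by Step~1.

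Thus the proper open map $\Psi_0$ restricts to a covering of $X:=\R^n\setminus(V\cup V')$. By homogeneity, $\mu$ is the largest cardinality of a fiber of $\Psi_0$. By openness, this cardinality is attained on an open set. So the covering has $\mu$ sheets.

The covering space is connected. Indeed, $\Psi_0$ is semialgebraic and finite-to-one, so $\Psi_0^{-1}(V\cup V')$ has codimension at least two. Finally, removing $V'$ does not change the fundamental group of $\R^n\setminus V$.

\medskip\noindent{\bf Step 3:} {\em Assertions {\rm(i)} and {\rm(ii)} hold.}

\smallskip
If $\ell\notin\{1,2\}$ or $\dim K\le1$, then $V=\emptyset$, and Step~2 gives $\mu=1$. If $\ell=2$, then $V=K^\circ$. When $K$ is not a subspace, pick $v_0\in K^\circ$ with $-v_0\notin K^\circ$. The set $\R^n\setminus K^\circ$ is star-shaped about $-v_0$, so again $\mu=1$. This proves (i).

Two cases remain. If $K$ is a plane, then $V=K^\perp$. If $\ell=1<\dim K$, then $V$ is the relative boundary of $K^\circ$, which is a proper convex subcone of the hyperplane $L_K^\perp$ with nonempty interior there. In both cases $V$ is a Lipschitzian graph over a subspace of dimension $n-2$. The fundamental group of $X$ is therefore generated by any small loop encircling $V$ once.

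Take $v\notin V'$ in the relative interior of $F^*$, and a small ball $U$ around $v$. The fundamental group of $U\setminus V$ maps onto that of $X$, so $\Psi_0^{-1}(U\setminus V)$ is connected. Since $\Psi_0$ is open, proper, and finite-to-one, $v$ has a single preimage. It corresponds to the solution $u=0$. All $\mu$ sheets meet there, and so $\mu=\mu_F$. \hfill$\Box$

\medskip
For piecewise affine maps, the idea of testing injectivity in codimension two goes back to Kuhn and L\"owen \cite{kl}; see also \cite{ralph}. We conclude by showing that both exceptional dimensions occur.

\begin{example}{\bf (every multiplicity occurs).}\label{ex} Let $s\ge2$ and $d_j:=(\cos\frac{\pi j}s,\sin\frac{\pi j}s)$ for $j=1,\ldots,s$. Choose $c$ with $\cos^2\frac\pi{2s}<c<1$. In $\R^2$, at $\ox=\ov=0$, take
$$
f(x)=-cx,\qquad g(x)=\delta_K(x)+\frac12\max_j\la d_j,x\ra^2.
$$
The function $\max_j\la d_j,x\ra^2-c\|x\|^2$ is negative on $2s$ open sectors. Each surrounds a {\em kink ray}, on which two indices attain the maximum. Let $K$ be either $\R^2$, or a half-plane whose boundary line passes through these sectors and contains no kink ray.

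The system is its own linearization. Each solution $u\ne0$ has a unique multiplier, so SND holds. At every solution pair other than the origin, the linearization has the form $H_\lm+N_{K'}$, where each face of $K'$ spans $\R^2$, a kink line, or the boundary line of $K$. The first possibility occurs only for $H_\lm=d_jd_j^*-cI$, whose determinant is $-c(1-c)<0$. On either line the determinant is $2\psi(u)<0$, where $u$ is a unit vector of the line.

By Fact~1, all these linearizations are surjective. The graph of $\partial g$ is a finite union of polyhedral cones, so Fact~3 shows that $S$ is Lipschitz-like away from the origin. The range of $f+\partial g$ is then a nontrivial closed cone whose nonzero points are interior, and thus equals $\R^2$. By Fact~3, $S$ is Lipschitz-like around the origin as well.

Theorem~\ref{B} gives $\mu=2s-1$ for $K=\R^2$, where $\ell=2$. For the half-plane, where $\ell=1$ and $\nu=s+1$, it gives $\mu=s$.
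\end{example}

The simplest instance is
$$
v\in-\tfrac34x+\partial\big(\tfrac12\max\{x_1^2,x_2^2\}\big),
$$
whose solutions for $v=(t,0)$ are $(4t,0)$ and $(-2t,\pm2t)$. Passing to the epigraph and using Fact~2, we see that the variational inequality
$$
v\in\big(-\tfrac34x_1,-\tfrac34x_2,1\big)+N_C(x),\qquad C:=\{x\in\R^3:\;x_1^2\le2x_3,\;x_2^2\le2x_3\},
$$
is Lipschitz-like at the origin but not strongly regular.

The planar instance also shows that our hypotheses are needed. Replacing $f$ by the identity gives $\mu=1$, so without ND the multiplicity can depend on $f$, in contrast to Theorem~\ref{A}. Adjoining the equation $v_3=x_3$ gives $\ell=3$ and $\mu=3$, with $\dim\Lambda=1$ and ${\rm rank}\,Q_\eta=2$. Hence SND cannot be omitted from Theorem~\ref{B}, and the inequality in Proposition~\ref{P}(ii) must be strict.

\section{Conclusions}

The two hypotheses behind the Dontchev--Rockafellar theorem play different roles. Without convexity, the number of solutions of a Lipschitz-like system remains an invariant of the potential. Without nondegeneracy it depends on the second-order data, but for almost all such data it can exceed one only when the critical cone has lineality dimension one or two.

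Two cases are not settled here. When $\nabla f(\ox)$ is nonsymmetric and SND fails, Lemma~\ref{L} reduces the computation of $\mu$ to the linearization, but we have no closed formula. We have also not treated nonlinear compositions that are nonconvex and degenerate at the same time.

\begin{thebibliography}{99}
\bibitem{dr96} Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6, 1087--1105 (1996)
\bibitem{rob80} Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5, 43--62 (1980)
\bibitem{ms} Mordukhovich, B.S., Sarabi, M.E.: Stability analysis for composite optimization problems and parametric variational systems. J. Optim. Theory Appl. 172, 554--577 (2017)
\bibitem{masun} Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194
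\bibitem{go26} Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684
\bibitem{om} Ouyang, W., Milzarek, A.: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164
\bibitem{kk} Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
\bibitem{rw} Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)
\bibitem{rob92} Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. 17, 691--714 (1992)
\bibitem{dr} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
\bibitem{fus} Fusek, P.: Isolated zeros of Lipschitzian metrically regular $\R^n$-functions. Optimization 49, 425--446 (2001)
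\bibitem{vai} V\"ais\"al\"a, J.: Discrete open mappings on manifolds. Ann. Acad. Sci. Fenn. Ser. A I 392 (1966)
\bibitem{rick} Rickman, S.: Quasiregular Mappings. Springer, Berlin (1993)
\bibitem{dil} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: The dimension of semialgebraic subdifferential graphs. Nonlinear Anal. 75, 1231--1245 (2012)
\bibitem{mcm} McMullen, P.: Non-linear angle-sum relations for polyhedral cones and polytopes. Math. Proc. Cambridge Philos. Soc. 78, 247--261 (1975)
\bibitem{fu} Fu, J.H.G.: Curvature measures of subanalytic sets. Amer. J. Math. 116, 819--880 (1994)
\bibitem{morse} Morse, M.: Singular points of vector fields under general boundary conditions. Amer. J. Math. 51, 165--178 (1929)
\bibitem{agr} Agrachev, A.A.: Topology of quadratic maps and Hessians of smooth maps. J. Soviet Math. 49, 990--1013 (1990)
\bibitem{go16} Gfrerer, H., Outrata, J.V.: On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization 65, 671--700 (2016)
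\bibitem{kl} Kuhn, D., L\"owen, R.: Piecewise affine bijections of $\R^n$, and the equation $Sx^+-Tx^-=y$. Linear Algebra Appl. 96, 109--129 (1987)
\bibitem{ralph} Ralph, D.: On branching numbers of normal manifolds. Nonlinear Anal. 22, 1041--1050 (1994)
\end{thebibliography}
\end{document}
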